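# Lower Bounds for Marginalization in Multiplicative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative models of Wexler and Meek write each value of a function as a product of parameters. This paper bounds the size of exact models of this kind, without auxiliary variables, for the functions that variable elimination produces. The bounds hold over every lattice. If $X$ and $Y$ are independent given a hidden variable with $k$ values, and $P(X,Y)$ has a model with $r$ parameters, then their joint domain splits into $(kr)^{O(k)}$ contexts in which $X$ and $Y$ are independent. An exponent linear in $k$ is necessary. For a mixture of $k$ positive product functions over variables with at most $q$ values, a model with $r$ parameters allows at most $(qkr)^{O(k^6)}$ distinct posteriors. The closing examples include noisy-OR functions: every one with $n$ causes and $2^n$ distinct conditional distributions needs $2^{\Omega(n)}$ parameters.

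## 1 Introduction

Exact inference alternates between multiplying functions and summing out variables, so a compact representation is useful to the extent that it survives both operations. Boutilier et al. (1996) [7] and Poole & Zhang (2003) [17] obtained such representations from context-specific independence (CSI).

Wexler & Meek (2008) [19] proposed a broader class, in which a value is the product of the parameters attached to the lattice elements below an instance. The class contains log-linear models and decision graphs, and comes with a variable elimination algorithm. They suggest measuring a problem by its cost under the best representation. Since the lattice and the real parameters are unrestricted, it is not evident how much this freedom can save. Work on the expressiveness of mixtures, such as that of Montúfar & Morton (2012) [16], compares fixed parametric families and does not address the question.

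The question is arithmetical. The nonzero values of a model with $r$ parameters lie in a multiplicative group of rank at most $r$, and marginalization asks such a group to contain many sums. Erdős & Turán (1934) [10] and Győry, Stewart & Tijdeman (1986) [12] proved logarithmic lower bounds on the number of primes dividing the elements of a sumset. For general groups, Beukers & Schlickewei (1996) [3], Evertse, Schlickewei & Schmidt (2002) [11] and Amoroso & Viada (2009) [2] bound the number of nondegenerate solutions of a linear equation by an exponential in $r$. The closest work to ours is that of Alon & Solymosi (2021) [1], who apply such bounds to the rank of matrices with entries in a multiplicative group.

An exponential dependence on $r$ says little about inference. For a noisy-OR function with $2^n$ distinct conditional distributions, it gives only $r=\Omega(n)$. Moreover, Bloom et al. (2026) [4] showed that this dependence is necessary for a single equation in sufficiently many unknowns. We recall that a power-type bound was announced in 2026 for the original Erdős–Turán problem, which concerns one set of integers. We could not consult that work and do not use it, but it prompted us to look for a polynomial bound here.

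In this paper we obtain a polynomial dependence on $r$ by using a whole table of sums at once. We show that a complex matrix of rank $k$, whose nonzero entries lie in a group of rank $r$, can be partitioned into $(kr)^{O(k)}$ submatrices of rank at most one. Hence a marginal over a variable that separates the others can have a small multiplicative model only through CSI. For a mixture of a fixed number of positive products over bounded domains, we show that the best model is within a polynomial of the one that lists the distinct posteriors. Neither result assumes generic or rational parameters. Both concern exact representation without added variables.

The proofs use the determinant method, in the tradition of Bombieri & Pila (1989) [6], with a generalization of Cauchy's determinant based on the interpolation scheme of Chung & Yao (1977) [8]. The step to mixtures adapts the zero estimates of Masser & Wüstholz (1981) [15].

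## 2 The size of multiplicative models

A lattice multiplicative model [19, Definition 2] of a function $\psi$ consists of a set $S$ of lattice elements, real parameters $\gamma_s$, and a map $f$ from instances to the lattice, such that

$$\psi(x)=\prod_{s\in S,\ s\trianglelefteq f(x)}\gamma_s .$$

Its size is $|S|$. In a propositional model the elements are formulas, and the product runs over the formulas that $x$ satisfies.

**Definition 1 (Multiplicative rank)** *The multiplicative rank of a function or matrix with finitely many complex values is the rank, modulo torsion, of the multiplicative group generated by its nonzero values.*

Every model of $\psi$, over any lattice, has size at least the multiplicative rank of $\psi$. Fixing the values of some variables cannot increase this rank. We therefore state the results in terms of it. Throughout, $k\ge2$ and $r\ge1$ are integers, and $C$ and all implied constants are absolute.

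### 2.1 Context-specific independence

A rectangle of a matrix is the product of a set of rows and a set of columns.

**Theorem 1** *A finite complex matrix of rank at most $k$ and multiplicative rank at most $r$ can be partitioned into at most $(kr)^{Ck}$ rectangles, each of rank at most one.*

Suppose that the sets of variables $X$ and $Y$ are independent given a variable with $k$ values. Then the matrix $P(x,y)$ has rank at most $k$. If it has a model of size $r$, Theorem 1 partitions the instances into at most $(kr)^{Ck}$ contexts of the form $(X\in A)\wedge(Y\in B)$. In each context of positive probability, $X$ and $Y$ are independent. The number of contexts does not depend on the sizes of the domains.

**Example 1** *Let $\psi(x,y)=\sum_{c=1}^k x_cy_c$ for $x,y\in\{1,\dots,D\}^k$. One formula for each value gives a model of size at most $r=kD^2$. If a rectangle has rank one, the spans of its vectors $x$ and of its vectors $y$ have dimensions summing to at most $k+1$, by Sylvester's inequality. A subspace of dimension $e$ contains at most $D^e$ grid points, so the rectangle has at most $D^{k+1}$ entries. At least $D^{k-1}=(r/k)^{(k-1)/2}$ rectangles are needed. Thus the exponent in Theorem 1 is optimal up to the constant $C$.*

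### 2.2 Mixtures of products

Let $V$ have $k$ values, and let each of $Y_1,\dots,Y_n$ have at most $q$ values. Summing $V$ out of pairwise functions gives

$$\phi(y)=\sum_{c=1}^k\pi_c\prod_{i=1}^n w_i(c,y_i). \tag{1}$$

We assume that all $\pi_c$ and $w_i(c,y_i)$ are positive. The posterior $P(V\mid y)$ is proportional to the $k$ summands.

**Theorem 2** *If $\phi$ has multiplicative rank at most $r$, then the number $M$ of distinct posteriors is at most $(qkr)^{Ck^6}$.*

In the other direction,

$$\phi(y)=\frac{\pi_1}{P(V=1\mid y)}\prod_i w_i(1,y_i),$$

so $\phi$ has a propositional model of size at most $M+nq$. For fixed $k$ and $q$, the least size of a model therefore lies between a fixed power of $M$, up to a constant factor, and $M+nq$. If the $Y_i$ are binary and all posteriors differ, it is $2^{\Omega(n)}$ for fixed $k$, and superpolynomial for $k\le n^{1/7}$. We do not claim that the exponent $k^6$ is optimal.

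## 3 Marginalization in multiplicative models

Fix a group $G\subseteq\mathbb C^*$ of rank at most $r$, and put

$$m=2k,\qquad d=(kr)^{C_0},$$

where $C_0$ is a sufficiently large absolute integer. All linear forms below act on a space of dimension at most $k$. A family of them is *well spread* if any $m$ of its members span all linear forms on that space. Both theorems rest on the following statement.

**Proposition 3** *Let $b_1,\dots,b_{2d}$ be well spread. If $A$ is a finite set of pairwise non-proportional vectors, and $b_j(a)\in G$ for all $j$ and all $a\in A$, then $|A|\le d^{4k}$.*

We first collect the tools and prove the proposition. We then derive the two theorems and apply them to inference.

### 3.1 Heights and products of linear forms

We use the standard absolute values $|\cdot|_v$ of a number field $K$, with weights $\omega_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$ [5, Chapter 1]. The archimedean weights sum to one. For $x\in K^*$, let $\lambda(x)=(\omega_v\log|x|_v)_v$. The product formula says that the coordinates of $\lambda(x)$ sum to zero. With the norm $\|z\|=\frac12\sum_v|z_v|$, the height of $x$ is

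$$h(x)=\sum_v\omega_v\max(0,\log|x|_v)=\|\lambda(x)\|.$$

Hence $h(xy)\le h(x)+h(y)$ and $h(1/x)=h(x)$. By the triangle inequality at each place, a nonzero $s\times s$ determinant has height at most $\log s!$ plus the total height of its nonzero entries.

The rank of the group enters only through the next lemma.

**Lemma 4** *Let $G\subseteq K^*$ have rank at most $r$, and let $E$ be the real span of $\lambda(G)$.*

*(a) A nonzero sum of $t$ elements of $\pm G$, each of height at most $\eta$, has height at most $2r\eta+\log t$.*

*(b) For any $z_1,\dots,z_t\in E$ there are signs $\epsilon_i$ with $\|\sum_i\epsilon_iz_i\|\ge\frac1r\sum_i\|z_i\|$.*

*Proof.* By Auerbach's lemma, $E$ has a basis of at most $r$ unit vectors $e_l$ whose coordinate functionals $e_l^*$ have norm one.

In (a), each summand $x$ satisfies $|\lambda(x)_v|\le\eta\sum_l|(e_l)_v|$. These bounds sum over $v$ to at most $2r\eta$. The triangle inequality adds $\log t$ at the archimedean places and nothing elsewhere.

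In (b), we have $\|z\|\le\sum_l|e_l^*(z)|$, so some $l$ satisfies $\sum_i|e_l^*(z_i)|\ge\frac1r\sum_i\|z_i\|$. Take $\epsilon_i$ to be the sign of $e_l^*(z_i)$. $\square$

For a finite set $Z$ of vectors, let $\operatorname{rk}_t(Z)$ be the dimension of the space of functions on $Z$ given by homogeneous polynomials of degree $t$. This is a matroid rank function of $Z$, and it is at most $(t+1)^k$. For an $m$-element set $T$ of indices, write $f_T=\prod_{j\in T}b_j^{-1}$.

**Lemma 5** *Let $(b_j)_{j\in J}$ be well spread, with $|J|\ge m$. Let $Z$ be a finite set of pairwise non-proportional vectors on which no $b_j$ vanishes.*

*(a) The sequence $\operatorname{rk}_t(Z)$ increases strictly with $t$ until it reaches $|Z|$.*

*(b) The products $\prod_{j\in J\setminus T}b_j$, over $T\subseteq J$ with $|T|=m$, span all homogeneous polynomials of degree $|J|-m$. Consequently the $f_T$ span a space of dimension $N=\operatorname{rk}_{|J|-m}(Z)$ on $Z$.*

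*(c) For any weights $\beta_j\ge0$, this space has a basis $\{f_T:T\in\mathcal T\}$ with*

$$\sum_{T\in\mathcal T}\sum_{j\in T}\beta_j\le\frac{m^2N}{|J|}\sum_{j\in J}\beta_j .$$

*Proof.* (a) Divide the polynomials of degree $t$ by the $t$-th power of one fixed $b_j$. This gives an increasing chain of function spaces $F_t$ on $Z$, where $F_{t+1}$ is spanned by $F_1F_t$. If $F_{t+1}=F_t$, the chain is constant from there on. Then $F_t$ is an algebra that contains the constants and separates the points of $Z$, so it has dimension $|Z|$.

(b) We use induction on $|J|$, the case $|J|=m$ being trivial. For $|J|>m$, the statement for $J\setminus\{j\}$ shows that the span contains every multiple of $b_j$ of degree $|J|-m$. The $b_j$ span all linear forms, which proves the claim.

(c) By (b), the dimension spanned by the $f_T$ with $T$ disjoint from a set $U\subseteq J$ depends only on $u=|U|$. A random $U$ of size $u$ meets a given $T$ with probability at most $mu/|J|$. Applying this to the members of any basis shows that this dimension is at least $N(1-mu/|J|)$.

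Now order $J$ by increasing weight, and build $\mathcal T$ by extending a basis along the initial segments of $J$. At most $Nmu/|J|$ of its members meet the last $u$ indices. Therefore

$$\sum_{T\in\mathcal T}\max_{j\in T}\beta_j=\int_0^\infty\bigl|\{T\in\mathcal T:\max_{j\in T}\beta_j>\tau\}\bigr|\,\mathrm d\tau\le\frac{Nm}{|J|}\sum_{j\in J}\beta_j .$$

Multiplying by $m$ gives the bound. $\square$

### 3.2 Bounding the number of rows

We prove Proposition 3. Write $x_{aj}=b_j(a)$, and call $a$ a row and $j$ a column. Assume that $|A|>d^{4k}$. We will show that the entries in two halves of the columns balance each other more closely than a random split allows.

We may assume that everything lies in a number field $K$. Take $G$ to be generated by the $x_{aj}$. Consider the $\mathbb Q$-algebra generated by the coordinates of the vectors and forms, the inverses of the $x_{aj}$, and the inverses of all nonzero minors of the two coordinate matrices. Its quotient by a maximal ideal is a number field, by the Nullstellensatz. The quotient map preserves the hypotheses and does not increase the rank of $G$.

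**Step 1: choosing the rows.** Let $I\subseteq A$ be a nonempty set that maximizes

$$\frac{|I|}{2^{\operatorname{rk}_1(I)}\operatorname{rk}_{d-m}(I)^2},$$

and put $N=\operatorname{rk}_{d-m}(I)\le d^k$. Comparison with $A$ gives $|I|\ge|A|/(2^kd^{2k})>d^k$. Comparison with a subset $Z\subseteq I$ of size $\sigma|I|$ gives

$$\operatorname{rk}_{d-m}(Z)\ge N\sqrt\sigma,\qquad\text{and}\qquad \operatorname{rk}_1(Z)=\operatorname{rk}_1(I)\ \text{ if }\sigma>\tfrac12 . \tag{2}$$

From now on, expectations are over independent uniform rows in $I$ and columns in $\{1,\dots,2d\}$. Define

$$H=\mathbb E\,h\!\left(\frac{x_{aj}\,x_{a'j'}}{x_{aj'}\,x_{a'j}}\right).$$

Fix $a',j'$ for which the conditional expectation is at most $H$. Rescale the vectors and forms by elements of $G$ so that row $a'$ and column $j'$ consist of ones. This leaves $H$ unchanged and gives $\mathbb E\,h(x_{aj})\le H$.

Let $J_0$ consist of the $m^2$ columns of least mean height. Let $I_0$ consist of the rows $a\in I$ with

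$$\mathbb E_j\,h(x_{aj})+\sum_{j\in J_0}h(x_{aj})\le3m^2H. \tag{3}$$

The left side has mean at most $(m^2+1)H$, so $|I_0|>|I|/2$ by Markov's inequality.

**Step 2: a lower bound on $H$.** We first show that the matrix $(1/x_{aj})$ on $I_0\times J_0$ has rank at least $m$. Suppose that its rank is $s<m$, and let $g$ be the product of the $s$ forms that index a column basis. On $I_0$, each $g/b_j$ with $j\in J_0$ agrees with a homogeneous polynomial of degree $s-1$. So each $g^mf_T$ with $T\subseteq J_0$ agrees with one of degree $m(s-1)$. Lemma 5(b) gives

$$\operatorname{rk}_{m(m-1)}(I_0)\le\operatorname{rk}_{m(s-1)}(I_0).$$

By Lemma 5(a), $|I_0|=\operatorname{rk}_{m(s-1)}(I_0)\le m^{2k}$. This contradicts $|I_0|>d^k/2$.

Choose an $m\times m$ submatrix of $I_0\times J_0$ on which $\Delta=\det(1/x_{aj})\ne0$. Let $\mu_v$ be the maximum of $\bigl|\log|x_{aj}|_v\bigr|$ on it, and put $\mu=\sum_v\omega_v\mu_v$. By Eq. 3, $\mu\le6m^3H$.

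At a non-archimedean place, $|\Delta|_v\le e^{m\mu_v}$. At an archimedean place, regard the entries $x$ as complex numbers. They satisfy

$$|1/x-\bar x|=\bigl||x|^{-1}-|x|\bigr|\le2\mu_ve^{\mu_v},$$

and the matrix $(\bar x_{aj})$ has rank at most $k$. So all $2k$ singular values of $(1/x_{aj})$ are at most $me^{\mu_v}$, and the last $k$ are at most $2m\mu_ve^{\mu_v}$. Thus

$$0<|\Delta|_v\le(me^{\mu_v})^m(2\mu_v)^k .$$

The product formula and the concavity of the logarithm give

$$0\le m\mu+m\log m+k\log(2\mu)=k\bigl(2\mu+\log(2m^2\mu)\bigr).$$

This forces $\mu>1/(4m^2)$, and so

$$H\ge\frac1{24m^5}. \tag{4}$$

**Step 3: the height of each entry.** By Eq. 2 and because $J_0$ spans, the matrix $(x_{aj})$ has the same rank on $I_0\times J_0$ as on $I\times\{1,\dots,2d\}$. Choose a nonsingular submatrix $P\times Q\subseteq I_0\times J_0$ of that order.

Bordering it by any row $a\in I$ and any column $j$ gives a singular matrix. So $-x_{aj}$ is the quotient of two determinants: the bordered one with its corner replaced by zero, and the one on $P\times Q$. Using Eq. 3 for the entries in $P\times Q$, we obtain $h(x_{aj})\le\alpha_a+\beta_j$, where

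$$\alpha_a=\sum_{l\in Q}h(x_{al}),\qquad \beta_j=\sum_{p\in P}h(x_{pj})+6km^2H+2m^2 .$$

By the choice of $J_0$ and Eqs. 3 and 4, the means $\bar\alpha$ and $\bar\beta$ are at most $k^{O(1)}H$.

**Step 4: a determinant identity.** For each set $J$ of $d$ columns, choose $\mathcal T_J$ by Lemma 5(c), with the rows $I$ and the weights $\beta_j$. Call $Z\subseteq I$ a *base* if $|Z|=\operatorname{rk}_{d-m}(Z)=N$. For a base $Z$, define

$$\Delta(Z,J)=\det\bigl(f_T(a)\bigr)_{a\in Z,\ T\in\mathcal T_J}.$$

Fix one basis of the space of homogeneous polynomial functions of degree $d-m$ on $I$. By Lemma 5(b), the functions $f_T\prod_{j\in J}b_j$ with $T\in\mathcal T_J$ form another basis of the same space. Hence

$$\Delta(Z,J)\prod_{a\in Z}\prod_{j\in J}x_{aj}=D_1(Z)\,D_2(J)\ne0, \tag{5}$$

where $D_1(Z)$ is the determinant of the fixed basis evaluated on $Z$, and $D_2(J)$ is the determinant of the change of basis.

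Each of the $N!$ terms of $\Delta(Z,J)$ lies in $\pm G$. By Step 3 and Lemma 5(c), each has height at most

$$\eta(Z)=m\sum_{a\in Z}\alpha_a+2m^2N\bar\beta .$$

Lemma 4(a) gives $h(\Delta(Z,J))\le2r\eta(Z)+N\log N$.

Let $J'$ be the complement of $J$, and put

$$u_a=\sum_{j\in J}\lambda(x_{aj})-\sum_{j\in J'}\lambda(x_{aj}).$$

Divide Eq. 5 by the same equation for $J'$. The factor $D_1(Z)$ cancels. So the vector $z_J=\lambda(D_2(J)/D_2(J'))$ satisfies, for every base $Z$,

$$\Bigl\|\sum_{a\in Z}u_a-z_J\Bigr\|\le4r\eta(Z)+2N\log N. \tag{6}$$

**Step 5: averaging over bases.** Let $\bar u=\mathbb E\,u_a$. Apply Lemma 4(b) to the vectors $u_a-\bar u$, and set $t_a=(\epsilon_a-\mathbb E\,\epsilon)/2$. Then $|t_a|\le1$, $\mathbb E\,t_a=0$, and

$$\mathbb E\|u_a-u_{a'}\|\le2\,\mathbb E\|u_a-\bar u\|\le4r\,\|\mathbb E\,t_au_a\|. \tag{7}$$

Define $p^\pm_a=(1\pm t_a/3)N/|I|$. Each of $p^+$ and $p^-$ has total $N$. On a set $Z$ of size $\sigma|I|$, each has total at most

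$$N\bigl(\sigma+\tfrac13\min(\sigma,1-\sigma)\bigr)\le N\sqrt\sigma\le\operatorname{rk}_{d-m}(Z).$$

Edmonds' theorem [9] states that a nonnegative vector whose total on every set is at most the matroid rank, with equality on the ground set, is a convex combination of bases. So there are random bases $Z^\pm$ that contain each $a$ with probability $p_a^\pm$. They satisfy

$$\mathbb E\sum_{a\in Z^+}u_a-\mathbb E\sum_{a\in Z^-}u_a=\tfrac23N\,\mathbb E\,t_au_a,\qquad \mathbb E\,\eta(Z^\pm)\le k^{O(1)}NH .$$

Apply Eq. 6 to both, so that $z_J$ cancels. Since $\log N\le k\log d$, Eqs. 4 and 7 give, for every $J$,

$$\mathbb E\|u_a-u_{a'}\|\le k^{O(1)}r^2H\log d. \tag{8}$$

**Step 6: a random split.** Pair the $2d$ columns uniformly at random, and put one member of each pair in $J$ by an independent fair coin. Then $u_a-u_{a'}$ is a sum, with independent random signs, of the $d$ vectors

$$\lambda\!\left(\frac{x_{aj}\,x_{a'j'}}{x_{aj'}\,x_{a'j}}\right),$$

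one for each pair $\{j,j'\}$. Each has expected norm at least $H$, because equal columns contribute zero to the definition of $H$.

For real $c_1,\dots,c_d$, the inequalities of Khintchine and Cauchy–Schwarz give

$$\mathbb E\Bigl|\sum_l\pm c_l\Bigr|\ge\Bigl(\tfrac13\sum_lc_l^2\Bigr)^{1/2}\ge\frac1{\sqrt{3d}}\sum_l|c_l| .$$

Apply this in every coordinate $v$. It shows that the average over $J$ of the left side of Eq. 8 is at least $\sqrt{d/3}\,H$. Since $H>0$, we get $\sqrt d\le k^{O(1)}r^2\log d$. This is false for $d=(kr)^{C_0}$ with $C_0$ large, which proves Proposition 3. $\square$

### 3.3 Partition into contexts

The next lemma removes the assumption that the forms are well spread, and allows zero entries.

**Lemma 6** *Let $A$ be a finite set of nonzero, pairwise non-proportional vectors. Let $B$ be a finite set of linear forms with $b(a)\in G\cup\{0\}$ for all $a\in A$ and $b\in B$. Then $|A|\le d^{8k}$, or $B$ is covered by at most $d^3$ hyperplanes of the space of linear forms.*

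*Proof.* Put $\varepsilon=(3d)^{-2}$. Suppose first that some distribution on $B$ gives every hyperplane mass at most $\varepsilon$. Draw $3d$ forms from it independently. If $2k$ given draws fail to span, then at least $k$ of them fall in the span of their predecessors, which is a proper subspace. So the sample fails to be well spread with probability at most

$$\binom{3d}{2k}\binom{2k}{k}\varepsilon^k\le\frac1{(k!)^2}<1 .$$

Fix a well spread sample. Fewer than $m$ of its forms vanish on any one $a\in A$, so there are at most $(3d)^m$ patterns of zeros. Each pattern leaves at least $2d$ forms that do not vanish. Proposition 3 gives $|A|\le(3d)^md^{4k}\le d^{8k}$.

Otherwise, the minimax theorem gives a distribution on hyperplanes under which every $b\in B$ is covered with probability more than $\varepsilon$. Consider, for each $b$, the set of hyperplanes that contain it. This set system has VC dimension at most $k$. Indeed, in a shattered family each hyperplane misses some form that lies in all the others, so their defining equations are linearly independent.

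By the $\varepsilon$-net theorem [13], in a system of VC dimension at most $k$, some $O((k/\varepsilon)\log(k/\varepsilon))$ points meet all sets of measure more than $\varepsilon$. This yields at most $d^3$ hyperplanes that cover $B$. $\square$

*Proof of Theorem 1.* Write a matrix of rank $s$, with $1\le s\le k$, as $(b_j(a_i))$ with $a_i\in\mathbb C^s$. Apply Lemma 6 to one representative of each proportionality class of nonzero $a_i$.

In the first case, each class together with all columns is a rectangle of rank at most one, and zero rows can join any class. This gives at most $d^{8k}$ rectangles. In the second case, the columns split into at most $d^3$ groups, each forming a matrix of rank at most $s-1$, and we continue within each group. The total is at most $d^{3k}d^{8k}=(kr)^{11C_0k}$. $\square$

### 3.4 Counting posteriors

We write $\circ$ for the coordinatewise product of vectors or of sets of vectors, and put $L=d^3$. A pair of distinct coordinates $c,c'$ is *rich* in a set of positive vectors if the ratio $b_c/b_{c'}$ takes more than $L^k$ values on that set.

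**Lemma 7** *Let $B_1,\dots,B_k$ be finite sets of positive vectors with $e$ coordinates, where $2\le e\le k$. If every pair is rich in every $B_t$, then $B_1\circ\dots\circ B_k$ is not covered by $L$ hyperplanes of $\mathbb C^e$.*

*Proof.* Suppose that it lies in a union $W_0$ of $L$ hyperplanes. Define

$$W_t=\{z:B_1\circ\dots\circ B_t\circ z\subseteq W_0\}.$$

Each $W_t$ is an intersection of unions of $L$ hyperplanes. It is therefore a union of at most $L^k$ subspaces. To see this, start from $\mathbb C^e$. Whenever a current subspace is not contained in one of the unions, replace it by its intersections with the $L$ hyperplanes of that union. Each replacement lowers the dimension.

Call a subspace *live* if it contains a vector with no zero coordinate. Every $W_t$ contains a positive vector, and hence a live subspace. Let $e_t$ be the largest dimension of a live subspace of $W_t$. If $U\subseteq W_t$ is live, so is $b\circ U\subseteq W_{t-1}$ for every $b\in B_t$. Thus

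$$k-1\ge e_0\ge\dots\ge e_k\ge1,$$

and $e_t=e_{t-1}$ for some $t$. Take a live $U\subseteq W_t$ of this dimension. Each $b\circ U$ with $b\in B_t$ lies in one of the at most $L^k$ subspaces that form $W_{t-1}$, and equals it by maximality. So $b\circ U$ takes at most $L^k$ values.

Let $\ell$ be a nonzero linear form of minimal support that vanishes on $U$. Since $U$ is live, the support contains two coordinates $c,c'$. If $b\circ U=b'\circ U$, then $z\mapsto\ell((b/b')\circ z)$ vanishes on $U$ and has the same support. By minimality it is proportional to $\ell$, so $b_c/b_{c'}=b'_c/b'_{c'}$. Hence $c,c'$ is not rich in $B_t$, a contradiction. $\square$

*Proof of Theorem 2.* Let $G$ be generated by the values of $\phi$. A *system of order $e$* consists of a positive vector $\pi\in\mathbb R^e$ and $ek^3$ finite sets of positive vectors in $\mathbb R^e$, called blocks, with two properties:

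- each block consists of more than $d^{8k}L^{ke}$ pairwise non-proportional vectors;
- whenever $\pi$ is multiplied coordinatewise by one vector from each block, the sum of the coordinates lies in $G$.

There is no system of order one. We show that a system of order $e$, with $2\le e\le k$, yields one of order $e-1$.

Suppose that every pair is rich in at least $k^3$ blocks. Greedily form $k$ disjoint groups of blocks, each containing a rich block for every pair. This uses at most $k\binom e2<k^3$ blocks. Every pair is rich in the product of each group. By Lemma 7, the product $B$ of all the used blocks is not covered by $L$ hyperplanes. Let $A$ be an unused block, multiplied by $\pi$ and by a fixed vector from each other unused block. Lemma 6, with $b(a)=\sum_cb_ca_c$, gives $|A|\le d^{8k}$. This is a contradiction.

So some pair $c,c'$ is rich in fewer than $k^3$ blocks. Keep $(e-1)k^3$ blocks in which it is not rich, and absorb a fixed vector from each other block into $\pi$. In each kept block $t$, retain only the vectors with the most frequent ratio $\theta_t=b_{c'}/b_c$. These form at least an $L^{-k}$ fraction of the block. Delete coordinate $c'$, and replace $\pi_c$ by $\pi_c+\pi_{c'}\prod_t\theta_t$. The coordinate sums are unchanged. The retained vectors remain non-proportional, because the deleted coordinate was a fixed multiple of coordinate $c$. This is a system of order $e-1$.

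It follows that no system of order $k$ exists. Now associate with a set of variables $Y_i$ the vectors $(\prod_iw_i(c,y_i))_c$ of its instances, and count their proportionality classes. For the set of all variables this count is $M$. For a disjoint union of sets it is at most the product of their counts.

Put $R=d^{8k}L^{k^2}$. Scan the variables in order, closing a set as soon as its count exceeds $R$. Each closed set has count at most $qR$. If $M>(qR)^{k^4}$, then at least $k^4$ sets are closed. Take $k^4$ of them, choose one vector per class in each, and fix all other variables. This gives a system of order $k$. Hence $M\le(qR)^{k^4}\le(qkr)^{Ck^6}$. $\square$

### 3.5 Limits of inference for multiplicative models

After each step, the algorithm of [19] holds models whose product is the current marginal. Their total size is at least the multiplicative rank of that marginal. This remains true for any variant that changes the lattice, refactors the functions or minimizes the models between steps.

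**Example 2** *Consider a pairwise model, such as the Potts model discussed in [19], with $s$ positive parameters and $k$ values per variable. Suppose that every variable has at least $M$ distinct conditional distributions given its neighbors. Whichever variable is eliminated first, the marginal is a function of the form in Eq. 1 times a product of input parameters. If the marginal has a model of size $r$, that function has multiplicative rank at most $r+s$. Theorem 2 gives $r\ge M^{1/(Ck^6)}/k^2-s$.*

For two summands, positivity is not needed.

**Corollary 8** *Let $c,q_1,\dots,q_n$ be nonzero complex numbers, and suppose that the $q_i$ have $M$ distinct subset products. If the function $1+c\prod_iq_i^{y_i}$ on $\{0,1\}^n$ has multiplicative rank at most $r$, then $M\le2(2r)^{4C}$.*

*Proof.* Take the shortest prefix of the $q_i$ with at least $\sqrt{M/2}$ subset products. It has at most $\sqrt{2M}$, so the remaining $q_i$ also have at least $\sqrt{M/2}$. We obtain a matrix $(1+cab)$ of order $t\ge\sqrt{M/2}$, whose rows and columns are indexed by distinct products $a$ and $b$. Its rank is at most two, and its $2\times2$ minors $c(a-a')(b-b')$ are all nonzero. A rectangle of rank at most one therefore has at most $t$ entries. Theorem 1 gives $t\le(2r)^{2C}$. $\square$

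**Example 3** *Take binary variables $U_1,\dots,U_n,W_1,\dots,W_n$ and the positive model with the $2n$ elements*

$$(U_i=1)\wedge\bigwedge_j(W_j=1),\qquad (W_i=1)\wedge\bigwedge_j(U_j=1).$$

*Give them positive parameters $\gamma_i$ and $\gamma_i'$ respectively, each family having distinct subset products. With $g=\prod_i\gamma_i$ and $g'=\prod_i\gamma'_i$, the partition function is*

$$(2^n-1)^2+\prod_i(1+\gamma_i)-g+\prod_i(1+\gamma_i')-g'+gg',$$

*which takes $O(n)$ arithmetic operations. By symmetry, suppose that elimination starts with $U_1$. Setting the other $U_i$ to one and $W_n$ to zero turns the marginal into $1+\prod_{i<n}(\gamma_i')^{w_i}$. By Corollary 8, every elimination order and every lattice requires $2^{\Omega(n)}$ parameters after the first step.*

Finally, consider a noisy-OR function of the kind used in the QMR-DT network, with $P(E=0\mid y)=c_0\prod_iq_i^{y_i}$ and $c_0,q_i\in(0,1]$. The structure in [19] is compact for a negative finding, but lists all $2^n$ parent configurations for a positive one. If the function has $M$ distinct conditional distributions, merging equal values gives a model of size at most $M+n+1$. Corollary 8, with $c=-c_0$, shows that every model has size at least $\frac12(M/2)^{1/(4C)}$. This is $2^{\Omega(n)}$ whenever the subset products of the $q_i$ are distinct.

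The Quickscore algorithm of Heckerman (1989) [14] computes the probability of one positive finding, for independent causes, in $O(n)$ operations by using a subtraction. The factorization of Takikawa & D'Ambrosio (1999) [18] avoids the large table by adding variables. For these noisy-OR functions, no choice of lattice, structure or real parameters over the original variables gives a multiplicative model the same savings.
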